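# Politex When Only the Exploration Policy Mixes

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider average-cost reinforcement learning with linear features that are accurate only on the states visited by a given exploration policy. Exploration-enhanced Politex (EE-Politex) uses such a policy to drop the requirement that every policy explores, but its $\tilde O(T^{4/5})$ regret bound still requires that every policy mixes quickly. We ask what regret is possible when mixing, too, is required of the exploration policy alone. The answer is $T^{3/4}$. A variant of EE-Politex attains this rate against any baseline that has bounded bias span and is covered by the exploration policy. Its new ingredient is a rule for ending rollouts that lowers their expected cost in proportion to the variance of their returns. We also prove that no algorithm does better, even with zero approximation error. With $d$ well-excited features, constant coverage, a constant number of actions, and reset time and spans of order $\tau$, both bounds are $(d\tau^3)^{1/4}T^{3/4}$ up to logarithms.

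## 1 Introduction

This paper concerns model-free regret minimization along a single trajectory of a large Markov decision process (MDP). The analysis of Politex (Abbasi-Yadkori et al., 2019a) makes two demands of every policy: it must excite the features, and it must mix quickly. Abbasi-Yadkori et al. (2019b) transferred the first demand to a single exploration policy. Their algorithm, EE-Politex, runs that policy as a soft reset, rolls out the current policy from the resulting state, and fits the returns by least squares. The approximation error $\varepsilon_0$ is measured only under the reset distribution, and the stated regret is $\tilde O(T^{4/5}+\varepsilon_0T)$.

The second demand remains, although a learner that can reset has a way out of any slowly mixing policy. We therefore ask: *if only the exploration policy mixes, what is the best possible regret?*

The difficulty is that rollouts must be long, because resets are costly, and without mixing a return of length $s$ can have variance of order $s^2$. We show that this variance can be turned to the learner's advantage. A large variance means that early costs predict later ones. A learner who tends to abandon expensive rollouts and prolong cheap ones therefore saves cost. For a suitable stopping rule, the saving cancels the variance term in the regret of Politex. The resulting expected regret is $\tilde O(T^{3/4}+\varepsilon_0T)$, which improves the exponent of EE-Politex while removing uniform mixing.

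We then prove a lower bound that matches in the horizon, the dimension and the reset time. This contrasts with tabular and linear MDPs, where a bounded optimal bias span suffices for $\sqrt T$ regret.

## 2 Background

### 2.1 Problem definition

The MDP has finitely many states, $A\ge2$ actions, costs $c(x,a)\in[0,1]$, and an unknown kernel $P$. A stationary policy $\pi$ induces a state kernel $P_\pi$ and a cost vector $c_\pi$. If the learner generates $(x_t,a_t)$ and a baseline policy $\pi^*$ generates $(x_t^*,a_t^*)$, the regret is
$$\mathfrak R_T=\sum_{t=1}^Tc(x_t,a_t)-\sum_{t=1}^Tc(x_t^*,a_t^*).$$
The span of a function is its maximum minus its minimum. The learner is given an exploration policy $\pi_e$.

**Assumption A1** *(One policy mixes).* The policy $\pi_e$ has a stationary distribution $\mu_e$, and there is $\tau\ge1$ with $\|P_{\pi_e}^t(x,\cdot)-\mu_e\|_{\rm TV}\le2e^{-t/\tau}$ for all $x$ and $t$.

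Other policies may be periodic or have several recurrent classes.

### 2.2 Action-value estimation

As in EE-Politex, regression inputs come from $\nu=\mu_e\otimes u$, where $u$ is uniform on actions. Write $\|f\|_\nu^2=\mathbb E_\nu f^2$. The features are $\psi(x,a)\in\mathbb R^d$, with feature matrix $\Psi$.

**Assumption A2** *(Excited features).* We have $\|\psi(x,a)\|\le1$ everywhere, the constant function is in the range of $\Psi$, and $\Sigma:=\mathbb E_\nu\psi\psi^\top\succeq\sigma I$ for some $\sigma>0$.

A *rollout* of $\pi$ starts from a state-action pair and then follows $\pi$, producing costs $c_0,c_1,\dots$. Fix a mean length $s$ and put $\gamma=1-1/s$. Let $N\ge1$ be independent of the rollout, with $\mathbb P(N>t)=\gamma^t$. Define
$$Q_\pi(x,a)=\mathbb E\sum_{t<N}c_t=\mathbb E\sum_{t\ge0}\gamma^tc_t,\qquad V_\pi(x)=\sum_a\pi(a|x)Q_\pi(x,a).$$
A *Boltzmann policy* has the form $\pi(a|x)\propto\exp(w^\top\psi(x,a))$. The approximation error is
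$$\varepsilon_0=\sup_{\pi\text{ Boltzmann}}\ \min_w\|Q_\pi-\Psi w\|_\nu .$$

Abbasi-Yadkori et al. (2019b) define $\varepsilon_0$ through the differential values of all policies. Without mixing, finite rollouts need not estimate those values, so we use the function that the rollouts do estimate. The two definitions are related in two useful cases.

- Under uniform mixing with constant $\kappa$, $\mathbb Ec_t$ is within $e^{-(t-1)/\kappa}$ of the average cost. Since $1-\gamma^t\le t/s$, the two value functions agree up to a constant and an error of $(1+\kappa)^2/s$.
- Suppose $\pi_e$ reaches $\mu_e$ in one step at a constant cost. The Bellman equation then shows that $Q_\pi$ is, up to a constant, the differential value of the stationary policy $\gamma\pi+(1-\gamma)\pi_e$. Our error is then at most theirs.

Our lower bound has zero error under both definitions.

### 2.3 Baseline policies

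Since $\varepsilon_0$ says nothing about states outside the support of $\mu_e$, we compete with baselines that $\mu_e$ covers.

**Assumption A3** *(Covered baseline).* There are $B,C\ge1$ and a state distribution $\rho$ such that:

- (a) $c_{\pi^*}+P_{\pi^*}h=\lambda^*\mathbf 1+h$ for a scalar $\lambda^*$ and a function $h$ of span at most $B$;
- (b) $d^*:=(1-\gamma)\sum_{t\ge0}\gamma^t\rho P_{\pi^*}^t\le C\mu_e$;
- (c) $\mathbb E_\nu Q_\pi\le\mathbb E_\rho V_\pi+B$ for every Boltzmann policy $\pi$.

The learner need not know $\rho$, and there are two natural choices. If $\rho=\nu P$, then (c) holds automatically, so A1 and A3 constrain only $\pi_e$ and $\pi^*$. If $\rho$ is a stationary distribution $\mu^*$ of the baseline, then (b) reads $\mu^*\le C\mu_e$. In that case (c) holds whenever the values of Boltzmann policies have span at most $B$ on the support of $\nu$. In particular, under uniform mixing, A3 follows from $\mu^*\le C\mu_e$, with $B=O(1+\kappa)$.

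## 3 EE-Politex with tilted rollouts

Algorithm 1 keeps the policy update and the soft resets of EE-Politex. Each phase has $m$ *fitting* rollouts, which share one random length. It also has $m$ *tilted* rollouts, whose lengths depend on the costs they incur. The data from tilted rollouts are discarded, and their only purpose is to save cost.

> **Algorithm 1: Tilted EE-Politex** (parameters $s,s',m,L,\eta$)
>
> For phases $i=1,2,\dots$, until $T$ steps have been taken:
>
> 1. Set $\pi_i(a|x)\propto\exp\big(-\eta\sum_{k<i}\widehat Q_k(x,a)\big)$. Draw $N$ with $\mathbb P(N>t)=\gamma^t$.
> 2. For $j=1,\dots,m$: run $\pi_e$ for $s'$ steps, reaching $x_j$. Take a uniform action $a_j$, then follow $\pi_i$ for $N-1$ steps. Let $R_j$ be the sum of these $N$ costs.
> 3. Let $\widehat Q_i$ be a least-squares fit of $R_j$ on $\psi(x_j,a_j)$. Let $b$ be the last cost of the first rollout.
> 4. Repeat $m$ times: run $\pi_e$ for $s'$ steps, take a uniform action, and follow $\pi_i$. After observing the costs $c_0,\dots,c_t$ of this rollout, continue with probability $\gamma W_{t+1}/W_t$, where
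> $$W_t=1-\frac1{2L}\sum_{k<\min(t,L)}(c_k-b).$$

We take $L\ge s$. Then $W_t\in[1/2,3/2]$ and $W_{t+1}\le(1+1/s)W_t$, so the continuation probability is at most one.

### 3.1 Regret of tilted EE-Politex

**Theorem 3.1.** *Let $T\ge2$ and $H=\tau+B$, and set*
$$s=\max\Big\{3,\Big(\frac{\sigma HT}{CA}\Big)^{1/4}\Big\},\qquad s'=\lceil\tau\log(2T^2)\rceil,\qquad m=\Big\lceil\frac8\sigma\log(dT^2)\Big\rceil,$$
$$L=\lceil s\log s\rceil,\qquad\eta=\frac1{4CAsL}.$$
*Under A1–A3, Algorithm 1 satisfies, for an absolute constant $K$,*
$$\mathbb E\,\mathfrak R_T\le K\Big(\frac{CAH^3}{\sigma}\Big)^{1/4}T^{3/4}\log^3T+16\sqrt{CA}\,\varepsilon_0T .$$

The key step is the following lemma, which assumes neither mixing nor the Markov property.

**Lemma 3.2.** *Let $s\ge3$ and $L=\lceil s\log s\rceil$. Let $(c_t)_{t\ge0}$ be any random sequence in $[0,1]$, independent of $N$, and put*
$$\bar\lambda=\mathbb Ec_{N-1}=\frac1s\sum_t\gamma^t\,\mathbb Ec_t,\qquad v=\mathbb E\Big(\sum_{t<N}(c_t-\bar\lambda)\Big)^2 .$$
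*Let $b\in[0,1]$ be independent of $(c_t)$ with mean $\bar\lambda$, and let $N'$ be the length produced by step 4. Then, for every $\lambda\in[0,1]$,*
$$\mathbb E\sum_{t<N'}(c_t-\lambda)\le s(\bar\lambda-\lambda)-\frac v{4L}+1 .$$

An ordinary rollout has expected excess cost $s(\bar\lambda-\lambda)$, so tilting saves about $v/(4L)$. The saving holds for every reference level $\lambda$, including the unknown $\lambda^*$.

To see how the theorem follows, let $v_i$ be the value of $v$ in phase $i$. Up to constants, logarithms and approximation error, the regret is at most
$$\underbrace{\frac{HT}s}_{\text{resets}}+\underbrace{ms\Big(\frac{\log A}\eta+\eta CA\sum_iv_i\Big)}_{\text{policy updates}}-\underbrace{\frac m{4L}\sum_iv_i}_{\text{tilting}} .$$
Our choice of $\eta$ cancels the two sums and leaves terms of order $HT/s+CAms^3$. These balance at $s\asymp T^{1/4}$. Without tilting, the worst-case bound $v_i\le2s^2$ leads to $s\asymp T^{1/5}$ and regret $T^{4/5}$. Appendix A proves the lemma and the theorem.

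## 4 Least-squares Monte Carlo without mixing

The analysis needs the noise of $\widehat Q_i$ to be governed by the same quantity $v$ that tilting recovers. This is why the fitting rollouts share their length. The term $N\bar\lambda$ is then common to all targets, so it only shifts the fit by a constant, which the policy update ignores.

Define the seminorm
$$|f|_*^2=\mathbb E_{x\sim d^*}\Big(\max_af(x,a)-\min_af(x,a)\Big)^2 .$$

**Lemma 4.1.** *Assume A2 and A3(b), and take $m$ as in Theorem 3.1. Fix a Boltzmann policy $\pi$, and suppose its fitting rollouts start from independent draws from $\nu$, independent of $N$. The event*
$$\mathcal G=\Big\{\frac1m\sum_j\psi(x_j,a_j)\psi(x_j,a_j)^\top\succeq\frac\Sigma2\Big\}$$
*has probability at least $1-T^{-2}$. Let $\widehat Q$ be the least-squares fit on $\mathcal G$ and zero otherwise. Let $v$ be as in Lemma 3.2 for a rollout of $\pi$ from $\nu$. Then*
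$$|\mathbb E\widehat Q-Q_\pi|_*\le4\sqrt{CA}\,\varepsilon_0+sT^{-2},\qquad\mathbb E|\widehat Q|_*^2\le4CAv .$$

See Appendix B for the proof. A single estimate need not be accurate, because its noise averages out over the phases.

## 5 A matching lower bound

**Theorem 5.1.** *There are absolute constants $K_0,T_0>0$ with the following property. Let $T\ge T_0$ and $\tau\ge1$, and let $d$ be a multiple of six with $96\log T\le d\le T/\tau^3$. For every learner, even one that knows the costs, there is a three-action MDP, with features, an exploration policy and an initial state, such that:*

1. *for every $s$, A1–A3 hold with this $\tau$ and with $\sigma=1/d$, $C=1$, $B=35\tau$ and $\rho=\mu^*=\mu_e$;*
2. *the rollout values and differential values of all policies are exactly linear on the support of $\nu$;*
3. *$\mathbb E\,\mathfrak R_T\ge K_0(d\tau^3)^{1/4}T^{3/4}$.*

For these parameters, Theorem 3.1 gives $O((d\tau^3)^{1/4}T^{3/4}\log^3T)$. The theorem is proved in Appendix C.

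### 5.1 The delayed-failure environment

Let $k=d/6$. For a small absolute constant $K_1\le1/100$, put
$$\xi=K_1(k\tau^3/T)^{1/4},\qquad\alpha=\xi/\tau,\qquad\beta=\alpha/16 .$$
A state consists of a context $i\in[k]$, a bit $z\in\{0,1\}$, and a label in $[3T^3]$. An unknown partition divides the labels into three types of equal size: *good*, *doomed* and *broken*. There is also an unknown key $\theta\in\{0,1\}^k$.

The two *work* actions $0$ and $1$ cost $z/2$. The *repair* action costs $1$, and $\pi_e$ always repairs. The features are the indicators of the triples $(i,z,a)$.

A *restart* makes the type good and draws $(i,z)$ uniformly. At each step, a forced restart occurs with probability $\beta$. Otherwise a coin with heads probability $1/\tau$ is tossed, and the action has the following effect.

- **Repair.** Heads causes a restart. Tails leaves the type, $i$ and $z$ unchanged.
- **Work action $a$.** On heads, $z$ is redrawn. It equals $1$ with probability $1/2+\xi$ if the current type is broken, and with probability $1/2$ otherwise. Whatever the coin shows, a good state stays good if $a=\theta_i$ and otherwise becomes doomed, a doomed state breaks with probability $\alpha$, and a broken state stays broken. The context is then redrawn uniformly.

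After every step, the label is drawn uniformly from the new type. The baseline plays $\theta_i$ in good states and repairs elsewhere.

For a learner who does not know $\theta$, one correct action postpones the failure by only a few steps, while the failure time has spread $1/\alpha$. The stretch between two restarts therefore carries $O(\xi^2\alpha/\tau)$ nats about $\theta$, however long it is. A learner with regret well below $\xi T$ can afford $O(\alpha T)$ restarts. It collects $O(\xi^4T/\tau^3)$ nats, which is too little to learn $k$ bits.

### 5.2 Comparison with existing work

Wei et al. (2021) and Lazić et al. (2021) obtain $\sqrt T$ regret for Politex-type methods, assuming that all policies both mix and excite the features. The idea of letting estimation noise average out across phases comes from these papers.

Without mixing, $\sqrt T$ regret is known for tabular MDPs (Bartlett and Tewari, 2009) and for linear MDPs (Wei et al., 2021; Hong et al., 2024). Weisz et al. (2023) learn episodic MDPs without an exploration policy when all action values are linear at every state. These results rely on structure outside the support of $\nu$. Our instances are exactly linear on that support, and Theorem 5.1 shows that this is not enough for $\sqrt T$.

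Restart distributions and coverage conditions like A3(b) go back to Kakade and Langford (2002). Agarwal et al. (2021) analyze least-squares policy gradient methods in that model and bound returns by their range. Replacing average cost by discounted cost is also standard; see Zurek and Chen (2024). As Section 3.1 explains, range bounds give only $T^{4/5}$ in our analysis, even with noise averaging.

We have not found Lemma 3.2 in the literature. It is related in spirit to restarts for algorithms with variable running time (Luby et al., 1993) and to negative variance terms in online learning (van der Hoeven et al., 2022). Using the last cost of a rollout as the estimate $b$ is taken from EE-Politex.

Hiding types behind a random partition is an established device (Sekhari et al., 2021; Foster et al., 2022). Krishnamurthy et al. (2025) and Li (2026) use it to prove exponential lower bounds for learning a policy class with resets. Here the values are realizable under the reset distribution, and the issue is the exact polynomial rate.

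## 6 Discussion

A single exploration policy can supply both the excitation and the mixing that Politex needs, and the minimax regret is then of order $T^{3/4}$. The hard instances are themselves uniformly mixing, with $\kappa=1/\beta\asymp(\tau T/d)^{1/4}$. They therefore also rule out a bound of the form $\mathrm{poly}(d)\sqrt{\kappa T}$ when approximation error is measured under $\nu$.

Our upper bound holds in expectation, and its tuning uses $\tau$, $B$, $C$ and $\sigma$. The lower bound needs $d$ to be at least logarithmic in $T$, and it does not settle the dependence on $C$ or $A$. It also leaves room for faster rates under stronger hypotheses, such as coverage from $\rho=\nu P$, or a span bound for all policies rather than Boltzmann policies alone.

## A Proofs for Section 3

### Proof of Lemma 3.2

The continuation probabilities telescope, so $\mathbb P(N'>t\mid c,b)=\gamma^tW_t$. Since $W_t$ is affine in $b$, and $b$ is independent of the costs, we may replace $b$ by $\bar\lambda$. With $\tilde c_t=c_t-\bar\lambda$, this gives
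$$\mathbb E\sum_{t<N'}(c_t-\lambda)=s(\bar\lambda-\lambda)-\frac1{2L}\sum_t\gamma^t\,\mathbb E\Big[(c_t-\lambda)\sum_{k<\min(t,L)}\tilde c_k\Big].$$
We have $\gamma^L\le1/s$ and $L\ge s$. Replacing $\min(t,L)$ by $t$ therefore changes the right side by at most
$$\frac1{2L}\sum_{t>L}\gamma^t(t-L)\le\frac{\gamma^Ls^2}{2L}\le\frac12 .$$
After this replacement, $c_t-\lambda$ can be replaced by $\tilde c_t$ with no error, because
$$\sum_t\gamma^t\sum_{k<t}\mathbb E\tilde c_k=\gamma s\sum_k\gamma^k\,\mathbb E\tilde c_k=0 .$$
Finally, expanding the square in the definition of $v$ gives
$$v=\sum_t\gamma^t\,\mathbb E\tilde c_t^2+2\sum_t\gamma^t\sum_{k<t}\mathbb E\tilde c_t\tilde c_k .$$
The first sum is at most $s$, so the double sum is at least $(v-s)/2$. The expected excess cost is thus at most $s(\bar\lambda-\lambda)-(v-s)/(4L)+1/2$. The claim follows from $s\le L$. ∎

### Proof of Theorem 3.1

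Put $U=(CAH^3/\sigma)^{1/4}T^{3/4}$. If $(\sigma HT/(CA))^{1/4}\le2H$, then $U\ge T/2$ and the claim is trivial. Otherwise $s>2H\ge4$, and
$$\frac{HT}s=\frac{CAs^3}\sigma=U\le T .$$
In particular $s$, $A$ and $1/\sigma$ are at most $T$. So is $d$, since $d\sigma\le\operatorname{tr}\Sigma\le1$.

**An idealized run.** Modify the interaction in three ways:

- charge cost one for every exploration step;
- replace the state at the end of each exploration segment by a fresh draw from $\mu_e$;
- set $\widehat Q_i=0$ whenever the event $\mathcal G$ of phase $i$ fails.

By A1, each segment's endpoint can be coupled with the fresh draw except with probability $T^{-2}$. The algorithm uses no other data from these segments. At most $T$ segments and $T$ phases begin in the first $T$ steps. With Lemma 4.1, the two runs therefore agree outside the segments with probability at least $1-2/T$. The true expected cost exceeds the idealized one by at most $2$. We analyze the idealized run from now on.

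Let $n\le T$ be the number of phases begun by time $T$. The event $\{i\le n\}$ is determined by the phases before $i$. Let phase $n$ finish, at time $T'\ge T$.

Every rollout length exceeds $t$ with probability at most $\frac32\gamma^t$. By a union bound, the longest rollout in $T$ phases has expected length $O(s\log T)$. Hence
$$\mathbb E(T'-T)=O\big(m(s'+s\log T)\big)=O(U\log^2T).$$
If this bound exceeds $T$, the theorem is again trivial, so assume $\mathbb ET'\le2T$. Each phase has conditional expected length at least $ms$, and so
$$ms\,\mathbb En\le2T. \tag{1}$$

Let $Y_i$ be the sum of $c-\lambda^*$ over phase $i$. By A3(a), the expected cost of the baseline is at least $T\lambda^*-B$. Therefore
$$\mathbb E\,\mathfrak R_T\le\mathbb E\sum_{i\le n}Y_i+\mathbb E(T'-T)+B+2. \tag{2}$$

**One phase.** Let $\mathbb E_i$ denote expectation given the earlier phases. Define $\bar\lambda_i$ and $v_i$ as in Lemma 3.2, for a rollout of $\pi_i$ from $\nu$. Then $s\bar\lambda_i=\mathbb E_\nu Q_{\pi_i}$. Given the earlier phases, $b$ has mean $\bar\lambda_i$ and is independent of the cost sequences underlying the tilted rollouts. Lemma 3.2 gives
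$$\mathbb E_iY_i\le m\Big(2s'+2s(\bar\lambda_i-\lambda^*)-\frac{v_i}{4L}+1\Big). \tag{3}$$

For a function $f$ on state-action pairs, put
$$g_i(f)=\mathbb E_{x\sim d^*}\sum_a\big(\pi_i(a|x)-\pi^*(a|x)\big)f(x,a).$$
This is linear in $f$, and $|g_i(f)|\le|f|_*$. The performance difference identity (Kakade and Langford, 2002) states that $\mathbb E_\rho(V_{\pi_i}-V_{\pi^*})=s\,g_i(Q_{\pi_i})$. By A3(a),
$$V_{\pi^*}=s\lambda^*+h-(1-\gamma)\sum_t\gamma^tP_{\pi^*}^{t+1}h\le s\lambda^*+B .$$
Together with A3(c), these facts yield
$$s(\bar\lambda_i-\lambda^*)\le s\,g_i(Q_{\pi_i})+2B. \tag{4}$$

**Policy updates.** At each state $x$, Hoeffding's lemma gives
$$\log\sum_a\pi_i(a|x)e^{-\eta\widehat Q_i(x,a)}\le-\eta\sum_a\pi_i(a|x)\widehat Q_i(x,a)+\frac{\eta^2}8\operatorname{span}\big(\widehat Q_i(x,\cdot)\big)^2 .$$
The left sides telescope, and their sum over $i\le n$ is at least
$$-\log A-\eta\sum_{i\le n}\sum_a\pi^*(a|x)\widehat Q_i(x,a).$$
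Averaging over $d^*$, we obtain on every sample path
$$\sum_{i\le n}g_i(\widehat Q_i)\le\frac{\log A}\eta+\frac\eta8\sum_{i\le n}|\widehat Q_i|_*^2 .$$
Take expectations, and apply Lemma 4.1 conditionally in each phase:
$$\mathbb E\sum_{i\le n}g_i(Q_{\pi_i})\le\frac{\log A}\eta+\frac{\eta CA}2\,\mathbb E\sum_{i\le n}v_i+\big(4\sqrt{CA}\,\varepsilon_0+sT^{-2}\big)\mathbb En. \tag{5}$$

**Cancellation.** Combining (3)–(5) and using $s\le T$,
$$\mathbb E\sum_{i\le n}Y_i\le m\,\mathbb En\,\big(2s'+4B+3+8s\sqrt{CA}\,\varepsilon_0\big)+\frac{2ms\log A}\eta+m\Big(\eta CAs-\frac1{4L}\Big)\mathbb E\sum_{i\le n}v_i .$$
The last term is zero by the choice of $\eta$. By (1), the rest is at most
$$\frac{2T}s(2s'+4B+3)+8CAms^2L\log A+16\sqrt{CA}\,\varepsilon_0T .$$
The first two terms are $O(U\log^3T)$. Substituting into (2) completes the proof. ∎

## B Proof of Lemma 4.1

We use the matrix Chernoff bound (Tropp, 2012). If $X_1,\dots,X_m$ are independent $d\times d$ matrices with $0\preceq X_j\preceq RI$ and $\mathbb EX_j=I$, then
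$$\mathbb P\Big(\lambda_{\min}\Big(\sum_jX_j\Big)\le\frac m2\Big)\le de^{-m/(8R)}.$$
Apply it to $X_j=\Sigma^{-1/2}\psi(x_j,a_j)\psi(x_j,a_j)^\top\Sigma^{-1/2}$, with $R=1/\sigma$. This gives $\mathbb P(\mathcal G^c)\le T^{-2}$.

For any $f$, we have $(\max_af-\min_af)^2\le2\sum_af^2$. So A3(b) implies
$$|f|_*^2\le2CA\,\|f\|_\nu^2. \tag{6}$$
On $\mathcal G$, the least-squares fit is unique, is linear in the targets, and reproduces functions in the range of $\Psi$. The fit $\hat f$ to any targets $y_j$ satisfies
$$\|\hat f\|_\nu^2\le\frac2m\sum_j\hat f(x_j,a_j)^2\le\frac2m\sum_jy_j^2, \tag{7}$$
by the definition of $\mathcal G$ and because least squares is an orthogonal projection.

On $\mathcal G$, the function $\widehat Q-N\bar\lambda\mathbf 1$ is the fit to the targets $R_j-N\bar\lambda$. Each of these has second moment $v$. Since $|\cdot|_*$ ignores constants, (6) and (7) give $\mathbb E|\widehat Q|_*^2\le4CAv$.

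For the bias, write $Q_\pi=\Psi w+r$ with $\|r\|_\nu\le\varepsilon_0$, and let $\hat r$ be the fit to the targets $r(x_j,a_j)$. Given all the inputs, $R_j$ has mean $Q_\pi(x_j,a_j)$. Hence
$$\mathbb E\widehat Q-Q_\pi=\mathbb E\big[\mathbb 1_{\mathcal G}(\hat r-r)\big]-\mathbb P(\mathcal G^c)\,Q_\pi .$$
By (7) and Jensen's inequality, the first term has $\nu$-norm at most $(1+\sqrt2)\varepsilon_0$. The claim now follows from (6), $|Q_\pi|_*\le s$ and $\sqrt2(1+\sqrt2)\le4$. ∎

## C Proof of Theorem 5.1

The hypotheses give $\alpha\le\xi\le1/100$ and $k\ge16\log T$. They also give $\alpha T\ge K_1T^{2/3}$, so we may take $T_0$ large enough that $\alpha T\ge128$ and $k\ge128$. Let
$$q=\beta+(1-\beta)/\tau\ge1/\tau$$
be the probability that a repair step causes a restart.

### C.1 Verifying the assumptions

Let $\mu_e$ be uniform on good states. It is stationary for $\pi_e$, and it is the law of the state after a restart. The distance from stationarity after $t$ steps is therefore at most $(1-q)^t$, which proves A1. Under $\nu$, the triple $(i,z,a)$ is uniform, which proves A2 with $\sigma=1/d$.

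At good states, the cost and the transition law depend only on $(i,z,a)$. Thus $c+PV$ is linear on the support of $\nu$ for every function $V$. This proves claim 2. Differential values are well defined because $P(\cdot|x,a)\ge\beta\mu_e$, which also gives uniform mixing with $\kappa=1/\beta$.

The distribution $\mu_e$ is stationary for $\pi^*$ too, so A3(b) holds with $\rho=\mu_e$ and $C=1$. Substitution verifies A3(a) with $\lambda^*=1/4$, where $h=z/(2q)$ on good states and $h=1/q$ elsewhere. The span of $h$ is at most $\tau$.

For A3(c), note that a Boltzmann policy sees only $(i,z)$. Run two copies of it from arbitrary states, sharing the forced restarts and the coins. The copies merge permanently at the first forced restart, which takes $1/\beta$ steps on average.

On heads, both copies redraw $(i,z)$ whatever their actions, from laws at total variation distance at most $\xi$. We couple these draws maximally. While the copies disagree on $(i,z)$, they come to agree with probability at least $1/(2\tau)$ per step. While they agree, we give them the same actions and contexts, and they separate with probability at most $\xi/\tau$ per step.

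The expected number of steps of disagreement is thus at most $2\tau(1+\xi/(\tau\beta))=34\tau$. So $V_\pi$ has span at most $34\tau$, and $Q_\pi$ has span at most $35\tau$. This proves A3(c), and with it claim 1.

### C.2 Removing the labels

Draw the key and the partition uniformly, and draw the initial state from $\mu_e$. It suffices to bound the regret averaged over these choices. The expected cost of the baseline is then $T/4$.

Drawing labels without replacement within each type changes the law of the interaction by at most $T^2/T^3$ in total variation. It therefore changes the expected cost by at most one. After this change, symmetry of the partition makes each label uniform among the unused labels, even given the key, the past and the current type. The labels then act only as private randomness for the learner.

We may therefore discard the labels and consider a deterministic learner. It observes $(i_t,z_t)$, and we also reveal the restarts and the coin tosses to it. Call these observations the *history*, and let $\mathbb P_\theta$ be its law.

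Let $n_{\rm r}$ be the expected number of repair steps. Let $n_{\rm g},n_{\rm d},n_{\rm b}$ be the expected numbers of work steps in good, doomed and broken states. All of these are averaged over $\theta$.

For $\varphi=z/(2q)$, direct calculation gives
$$c+P\varphi-\varphi-\frac14=\begin{cases}1-z/2\ \ge\ 1/2&\text{for repair},\\ (1-\beta)\xi/(2\tau q)\ \ge\ \xi/4&\text{for work in a broken state},\\ 0&\text{for other work}.\end{cases}$$
Summing over time,
$$\mathbb E\sum_{t\le T}\Big(c(x_t,a_t)-\frac14\Big)\ge\frac{n_{\rm r}}2+\frac{\xi n_{\rm b}}4-\frac\tau2. \tag{8}$$

We will show that $n_{\rm r}\le\xi T/16$ implies $n_{\rm b}\ge T/4$. Assume that $n_{\rm r}\le\xi T/16$. The restarts divide the run into *episodes*, whose expected number satisfies
$$J\le1+\beta T+n_{\rm r}/\tau\le\alpha T/4. \tag{9}$$

### C.3 The time at which the key is found

Call time $t$ *fresh* if $i_t$ has just been drawn. This happens at $t=1$, after a restart, and after a work step.

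A repair without a restart has only one possible observation. So at a fresh time, the history excluding $i_t$ determines a map $f_t:[k]\to\{0,1\}$, as follows. The value $f_t(i)$ is the next work action that the learner would take if $i_t=i$ and no restart intervened. Set $f_t(i)=0$ if there is no such action.

Let $\zeta$ be the first fresh time at which $f_t$ agrees with $\theta$ on more than $3k/4$ contexts. At a fresh time before $\zeta$, the event $f_t(i_t)=\theta_{i_t}$ has conditional probability at most $3/4$. Let $G$ be the number of work steps that a given episode takes in good states before $\zeta$. Conditionally on $\theta$ and the earlier episodes,
$$\mathbb P(G>j)\le(3/4)^j\qquad(j\ge0). \tag{10}$$

Define a reference law $\mathbb P_0$ by making the initial type, and the type after every restart, doomed instead of good. This law does not depend on $\theta$. For a uniform $\theta$ independent of the history, Hoeffding's inequality and a union bound give
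$$\mathbb P_0(\zeta\le T)\le Te^{-k/8}\le e^{-k/16}. \tag{11}$$

### C.4 The information in an episode

Fix $\theta$. Let $p_t$ and $p_t^0$ be the conditional probabilities, given the history, that the current type is broken under $\mathbb P_\theta$ and $\mathbb P_0$. Put $\Delta_t=p_t^0-p_t$.

The conditional laws of the next observation differ only when a work step redraws $z$ on heads. The new bit then has mean $1/2+\xi p_t$ under $\mathbb P_\theta$ and $1/2+\xi p_t^0$ under $\mathbb P_0$. Let $\mathrm{KL}_\theta$ be the divergence $\mathrm{KL}(\mathbb P_\theta\|\mathbb P_0)$ for the history stopped at $\min(\zeta,T)$. The chain rule and the Bernoulli bound $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$ give
$$\mathrm{KL}_\theta\le\frac{5\xi^2}\tau\,\mathbb E_\theta\sum_{\text{work steps }t<\min(\zeta,T)}\Delta_t^2. \tag{12}$$

Both conditional probabilities are zero at the start of an episode, and a repair without a restart leaves them unchanged. A work step without a restart updates each of them in two stages. First, on heads, Bayes' rule applies
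$$p\mapsto\frac{(1\pm2\xi)p}{1\pm2\xi p},$$
with the plus sign when the new bit is $1$. Second, the type transition applies $p\mapsto\alpha+(1-\alpha)p$. The one exception is that $p_{t+1}=0$ if the type at time $t$ is good. Given $\theta$, the history determines whether this is the case.

*While the type is good,* a work step gives $0\le\Delta_{t+1}\le(1+2\xi)\Delta_t+\alpha$. After $j$ such steps,
$$0\le\Delta\le\alpha j(1.02)^j. \tag{13}$$

*After the type has ceased to be good,* a work step without a restart multiplies $\Delta_t$ by $1-\alpha$. On heads, it also multiplies $\Delta_t$ by
$$\frac{1\pm2\xi}{(1\pm2\xi p_t^0)(1\pm2\xi p_t)} .$$
Under $\mathbb P_\theta$, the two signs have probabilities $(1\pm2\xi p_t)/2$. The mean square of this factor is therefore $\frac12(F(2\xi)+F(-2\xi))$, where
$$F(y)=\frac{(1+y)^2}{(1+yp_t^0)^2(1+yp_t)} .$$
For $|y|\le0.02$ we have $|(\log F)'|\le2.05$, $(\log F)''\le1.05$ and $F\le1.05$, so $F''\le6$. Since $F(0)=1$, the mean square is at most $1+12\xi^2$. A restart only sets $\Delta$ to zero. Using $12\xi^2/\tau\le\alpha$, we get at each such work step
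$$\mathbb E_\theta[\Delta_{t+1}^2\mid\text{history}]\le(1-\alpha)^2(1+\alpha)\Delta_t^2\le(1-\alpha)\Delta_t^2 .$$
By telescoping, the expected sum of $\Delta_t^2$ over the remaining work steps of the episode is at most $1/\alpha$ times its value on leaving the good type.

Combine this with (10) and (13). Conditionally on the earlier episodes, the expected contribution of one episode to the sum in (12) is at most
$$\mathbb E\big[\alpha^2G^2(1.02)^{2G}(G+1/\alpha)\big]\le K_2\alpha .$$
Here $K_2$ is an absolute constant, independent of $K_1$, because $(1.02)^2\cdot\frac34<1$. Average over $\theta$ and use (9):
$$\overline{\mathrm{KL}}\le\frac{5K_2\xi^2\alpha J}\tau\le\frac{5K_2}4\cdot\frac{\xi^4T}{\tau^3}=\frac{5K_2K_1^4}4\,k\le\frac k{128}. \tag{14}$$
We fix $K_1$ small enough for the last inequality to hold.

### C.5 Conclusion

Apply data processing to the joint laws of $\theta$ and the stopped history, with the event $\{\zeta\le T\}$. Since $\mathrm{kl}(a,b)\ge a\log(1/b)-\log2$, the bounds (11) and (14) give
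$$\mathbb P(\zeta\le T)\le\frac{k/128+\log2}{k/16}\le\frac14 .$$

By (10), each episode has on average at most four good work steps before $\zeta$. Hence
$$n_{\rm g}\le4J+T/4\le\alpha T+T/4 .$$
Each doomed work step ends the doomed stretch of its episode with probability at least $\alpha$, so $n_{\rm d}\le J/\alpha\le T/4$. It follows that
$$n_{\rm b}=T-n_{\rm r}-n_{\rm g}-n_{\rm d}\ge T/4 .$$

Thus either $n_{\rm r}>\xi T/16$ or $n_{\rm b}\ge T/4$. Use (8), subtract the one unit lost in removing the labels, and recall that $\xi T\ge128\tau$. In both cases,
$$\mathbb E\,\mathfrak R_T\ge\frac{\xi T}{32}-\frac\tau2-1\ge\frac{\xi T}{64}=\frac{K_1}{64}\Big(\frac{d\tau^3}6\Big)^{1/4}T^{3/4}.$$
Some choice of key, partition and initial state attains this average. ∎
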